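# On the Failure of the Cheap Gradient Principle for Approximate Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the hypergradient of a bilevel problem can always be computed about as cheaply as the solution of its lower-level fixed-point equation. For exact solvers this is the cheap gradient principle of automatic differentiation. We show that the principle is false for approximate solvers. We construct classes of affine contractions whose fixed point can be found to any prescribed accuracy with two evaluations of the map, while no randomized algorithm approximates the hypergradient at a better rate than the plain fixed-point method. In particular, $Ax=b$ can be solvable for every $b$ with two matrix-vector products while $A^\top v=c$ requires polynomially many in the dimension, even though products by $A^\top$ are available. This result is unconditional and extends to strongly convex quadratic lower-level problems. We then consider running time. Under a cryptographic assumption, which we prove for generic algorithms, there are objectives in $n$ variables whose value takes time $n^{1+o(1)}$ and whose gradient takes time $n^{2-o(1)}$. On the positive side, the principle holds for deterministic solvers on every rotation-invariant class of affine problems.

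## 1. Introduction

Gradient-based hyperparameter optimization (Maclaurin et al., 2015; Pedregosa, 2016) and the training of equilibrium models (Bai et al., 2019) rest on the expectation that the backward pass costs about as much as the forward pass. When a function is computed exactly by an arithmetic program, this is a theorem, the *cheap gradient principle* (Baur & Strassen, 1983; Griewank & Walther, 2008). Its linear case is the *transposition principle*: a linear program that applies a matrix can be reversed into one of similar cost that applies the transpose (Kaminski et al., 1988).

In bilevel problems the forward pass is almost never exact, and these theorems do not apply. Grazzi et al. (2020) proved a substitute for one solver, the fixed-point iteration of a contraction: the hypergradient can be approximated at the same linear rate as the solution. Faster solvers are often available, however. This paper asks whether every fast solver comes with a comparably fast hypergradient method.

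**The bilevel framework.** We consider

$$
\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda)\quad\text{subject to}\quad w(\lambda)=\Phi(w(\lambda),\lambda), \tag{1}
$$

where $\Lambda\subseteq\mathbb R^n$ and $\Phi(\cdot,\lambda)$ is a contraction of $\mathbb R^d$ with constant $q<1$. There are two standard ways to approximate the hypergradient $\nabla f(\lambda)$.

1. *Iterative differentiation* (ITD) applies reverse mode automatic differentiation to the solver. It inherits the speed of the solver, but the derivative of an approximation need not approximate the derivative.
2. *Approximate implicit differentiation* (AID) solves the adjoint system $(I-\partial_1\Phi^\top)v=\nabla_1E$, for instance by the fixed-point method (AID-FP) or by conjugate gradient (AID-CG). It is correct for any solver, but does not inherit its speed.

We show that no method can have both properties in general.

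**Contributions.** The cost of a hypergradient is the number of Jacobian products times the cost of one product. We show that either factor can be far larger than its forward counterpart.

- Our main result concerns the number of products (Theorem 2.3). For all $q$, $t$ and $\delta>0$ there is a class of affine $q$-contractions, of dimension polynomial in $t$ and $\log(1/\delta)$, on which two evaluations of $\Phi$ give the fixed point to accuracy $\delta$. Yet fewer than $t$ products by the Jacobian and its transpose leave a hypergradient error of $q^t/2$. The rate of AID-FP cannot be improved on this class. The same holds for AID-CG on a class of strongly convex quadratics (Corollary 2.4).
- Under cryptographic assumptions, the principle also fails for running time, against algorithms that see the full description of the problem (Theorem 2.5). The ratio between the costs of gradient and value can be $n^{1-o(1)}$, which is essentially what finite differences pay.
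- For classes of affine problems that are invariant under rotations, AID with GMRES needs at most about twice as many products as any deterministic solver (Proposition 2.1). This combines two known arguments and delimits the main result.

**Related Work.** The convergence of derivatives of particular iterative solvers is studied by Gilbert (1992), Grazzi et al. (2020), Scieur et al. (2022) and Mehmood et al. (2026), among others. It is well known that differentiating an accurate program can give a wrong derivative (Hückelheim et al., 2024). Such examples rule out one method, whereas we rule out all methods. Kakade & Lee (2018) and Bolte et al. (2023) study the cheap gradient principle for nonsmooth functions computed exactly. Our functions are linear, and the obstruction comes only from approximation.

Oracle lower bounds are known for linear systems (Nemirovsky, 1991; Dereziński et al., 2026) and for fixed points (Jang & Ryu, 2026). They show that the forward problem itself is hard. Halikias et al. (2026) study what is lost when products by the transpose are unavailable, while we allow them. To our knowledge, no earlier result separates a linear system from its transpose in this model. The closest phenomenon that we know is the existence of nonlinear network codes that cannot be reversed (Dougherty & Zeger, 2006).

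Our construction stores helpful information inside the input, in the spirit of the cheat sheets of Aaronson et al. (2016). The difficulty is to do so inside a matrix that can be multiplied from both sides. Lemma B.1, which makes this possible, is related to dimension-free bounds on the codimension of products of spaces of forms (Vill, 2020). Hiding a chain by random rotations is a standard device (Woodworth & Srebro, 2016). One of our two running time separations uses the homomorphic time-lock puzzles of Malavolta & Thyagarajan (2019).

## 2. Theoretical Analysis

Section 2.1 gives a setting in which a fast solver suffices. Sections 2.2 and 2.3 give the two separations. All proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e_\alpha$ for the standard basis vectors and $P_Y$ for the orthogonal projection onto a subspace $Y$. Distances between matrices or tensors are taken in the Frobenius norm. Tensors of order three are identified with trilinear forms.

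In Sections 2.1 and 2.2 we take $\Lambda=\mathbb R^d$ and

$$
\Phi(w,\lambda)=Jw+\lambda,\qquad E(w,\lambda)=\langle c,w\rangle,\qquad \|J\|\le q,\quad \|c\|=1. \tag{2}
$$

Then $w(\lambda)=(I-J)^{-1}\lambda$ and $\nabla f(\lambda)=(I-J^\top)^{-1}c$.

An algorithm knows $c$, $\lambda$ and a class $\mathcal J$ containing $J$. It accesses $J$ through adaptively chosen products $Jx$ and $J^\top x$, which cover evaluations of $\Phi$ and all its Jacobian-vector products. Other computation is free and exact, and algorithms are only assumed to be measurable.

### 2.1. Rotation-Invariant Classes

Call $\mathcal J$ *rotation-invariant* if $QJQ^\top\in\mathcal J$ for every $J\in\mathcal J$ and every orthogonal $Q$. Classes defined by the spectral norm, symmetry, eigenvalues, singular values or rank are of this kind.

**Proposition 2.1.** *Let $\mathcal J$ be rotation-invariant. Suppose that, for all $J\in\mathcal J$ and all $\lambda$, a deterministic algorithm uses $T$ evaluations of $\Phi$ and returns $\hat w$ with $\|\hat w-\Phi(\hat w,\lambda)\|\le\delta\|\lambda\|$. Then, for all $J\in\mathcal J$, $2T+2$ steps of GMRES on the adjoint system, started at zero, return $\nabla f(\lambda)$ with error at most $\delta/(1-q)$.*

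The solver may be discontinuous and may be tailored to $\mathcal J$. We show next that invariance cannot be dropped.

### 2.2. Separation in the Number of Products

The main step is to store a matrix $S$ inside a larger matrix $Z$, so that $Z$ gives access to products by $S$ but not to products by $S^\top$.

View $Z\in\mathbb R^{hm\times m^2}$ as $h$ trilinear forms $Z^1,\dots,Z^h$ on $\mathbb R^m$, where $Z^r(e_\alpha,e_\beta,e_\gamma)$ is the entry in row $(r,\alpha)$ and column $(\beta,\gamma)$. We call $Z$ a *table* for $S\in\mathbb R^{h\times m}$ if

$$
Z^r(y,y,y)=(Sy)_r\qquad\text{for all } y\in\{\pm1\}^m \text{ and } 1\le r\le h. \tag{3}
$$

For a sign vector $y$, the single product $Z(y\otimes y)$ then determines $Sy$. One table for $S$ is given by $Z_S^r(x,y,z)=x_1y_1(Sz)_r$. The set of all tables for $S$ is $Z_S+\mathcal N$, where $\mathcal N$ is the linear space of tables for the zero matrix.

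**Proposition 2.2** (One-way tables). *Let $t\ge1$, $\tau>0$ and $Z=Z_S+\tau G$, where $G$ is a standard Gaussian element of $\mathcal N$. There is a randomized simulator that accesses $S$ only through at most $6t^5$ products $Sy$, with $y\in\mathbb R^m$, and has the following property. For every adaptive sequence of at most $t$ products by $Z$ and $t$ products by $Z^\top$, the total variation distance between the true and the simulated answers is at most*

$$
6\sqrt{hm}\,(t+1)^6\,\|S\|_F/\tau .
$$

We apply this to the solution operator of a chain of $t$ hidden rotations. The adjoint system of such a chain can be solved only one link at a time, even with the help of forward solves. Placing the chain and its table side by side in $J$ gives the main result.

**Theorem 2.3** (Oracle separation). *Let $q,\delta\in(0,1)$ and let $t\ge1$ be an integer. There are a dimension $d=O(t^{14}\log^2(2t/\delta))$, a unit vector $c$ and a class $\mathcal J$ of $d\times d$ matrices of norm at most $q$ for which problem (2) has the following properties.*

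*(i) For all $J\in\mathcal J$, $\lambda\in\mathbb R^d$ and $j\ge1$, a deterministic algorithm uses $j+1$ evaluations of $\Phi(\cdot,\lambda)$ and returns $\hat w$ with*
$$\|\hat w-w(\lambda)\|\le\delta^j\|\lambda\|.$$

*(ii) For every randomized algorithm that makes fewer than $t$ products by $J$ and fewer than $t$ products by $J^\top$, there is $J\in\mathcal J$ on which its output $\hat g$ satisfies, with probability at least $7/8$,*
$$\|\hat g-\nabla f(\lambda)\|\ge q^t/2 .$$

With $t-1$ products, AID-FP returns $\sum_{i<t}(J^\top)^ic$, whose error is at most $q^t/(1-q)$. Hence (ii) is tight up to the factor $2/(1-q)$.

For example, take $t\ge2$, $q=1-1/t$ and $\delta=2^{-t}$. Two products solve $(I-J)w=\lambda$ for every $\lambda$, with error $2^{-t}\|\lambda\|$. Solving $(I-J^\top)v=c$ with error below $1/8$ takes $t=d^{\Omega(1)}$ products.

The separation carries over to lower-level minimization.

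**Corollary 2.4.** *Let $\kappa>1$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $\mathcal J$ and $c$ be as in Theorem 2.3. The losses*
$$\ell(w,\lambda)=\tfrac12\|(I-J)w-\lambda\|^2,\qquad J\in\mathcal J,$$
*are strongly convex in $w$, with condition number at most $\kappa$. Statement (i) holds with $j+1$ evaluations of $\nabla_1\ell$. Statement (ii) holds for algorithms that compute, in total, fewer than $t$ values, gradients and products by second derivatives of $\ell$.*

Here $q$ is exactly the linear rate of AID-CG.

### 2.3. Separation in Running Time

We now give the algorithm the complete description of the problem and count operations on a random access machine. For $s\in\mathbb Z^n$ consider the scalar problem

$$
\Phi(w,\lambda)=\tfrac12\big(w+\langle s,\lambda\rangle\big),\qquad E(w,\lambda)=w,\qquad\Lambda=[-1,1]^n, \tag{4}
$$

so that $f(\lambda)=\langle s,\lambda\rangle$. An instance is an encoding of $s$, and $n$ ranges over the powers of $4$. We use two encodings.

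- *Discrete logarithms.* The instance specifies a group of prime order $P>2n^{5/2}$, a generator $g$ and the elements $g^{s_1},\dots,g^{s_n}$, where $0\le s_i<n^{3/2}$. Elements have unique representations, and group operations take time $n^{o(1)}$.
- *Time-lock puzzles.* The instance specifies an odd modulus $R>2n$ with $n^{o(1)}$ bits, units $u_1,\dots,u_n$ modulo $R^2$, and $v_i=u_i^{2^nR}(1+R)^{s_i}\bmod R^2$, where $s_i\in\{0,1\}$.

We say that a task *requires time* $n^{a-o(1)}$ if, for every $\varepsilon>0$, no randomized algorithm of running time $O(n^{a-\varepsilon})$ solves every instance with probability $2/3$.

**Assumption A.** For some family of groups as above, recovering $s$ requires time $n^{5/4-o(1)}$.

**Assumption B.** For some family of moduli as above, recovering $s$ requires time $n^{2-o(1)}$.

The natural candidates are elliptic curve groups and RSA moduli. Assumption A says that the square-root algorithms for many discrete logarithms (Kuhn & Struik, 2001) are optimal. Assumption B says that the repeated squarings needed to open independent puzzles cannot be shared.

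**Theorem 2.5** (Time separation). *For both encodings, $f(\lambda)$, and hence $\Phi$, can be evaluated within $2^{-b}$ at every $\lambda\in\Lambda$ in expected time $n^{1+o(1)}\,\mathrm{poly}(b)$. Approximating every coordinate of $\nabla f(0)$ within $1/3$ requires time $n^{5/4-o(1)}$ for the first encoding under Assumption A, and time $n^{2-o(1)}$ for the second under Assumption B.*

The evaluation algorithms are unconditional. A cheap gradient principle for approximate programs would therefore compute these $n$ discrete logarithms in time $n^{1+o(1)}$, in every group with efficient operations.

We do not prove the two assumptions. They do hold for *generic* algorithms, which use group elements only through group operations and comparisons. The models are specified in Appendix C.

**Proposition 2.6.** *A generic algorithm that recovers $s$ with probability $2/3$ needs $\Omega(n^{5/4})$ group operations for the first encoding, and at least $n(n-1)/\log_2R$ for the second.*

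### 2.4. Discussion

Theorem 2.3 has no counterpart for ordinary exact programs. If a solver returns $w(\lambda)$ exactly on an open set, using evaluations of $\Phi$ and differentiable operations, then reverse mode gives the hypergradient with one transposed product per evaluation. An exponentially small error is enough to destroy this guarantee.

Our solvers work on the binary digits of $\lambda$, and some behaviour of this kind is necessary. Suppose that a program approximates $f$ within $\delta$ on the unit cube, and that its error has at most $\nu$ intervals of monotonicity on each axis-parallel segment. Integrating over these intervals shows that each partial derivative of the error has mean absolute value at most $2\nu\delta$. Differentiating the program at a random point is thus accurate whenever $n\nu\delta$ is small.

The hard classes are engineered, and we do not suggest that they resemble practical models. They show that a guarantee transferring the speed of a solver to the hypergradient must use more than the solver's accuracy. Contractivity of the solver and invariance of the problem class are two properties that suffice.

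## 3. Conclusions

We showed that a hypergradient can be much harder to approximate than the solution on which it depends. The separation is unconditional for the number of Jacobian products, already for affine contractions and strongly convex quadratics. For running time it is conditional, and it is essentially as large as possible.

Three questions remain open. We have not determined the largest gap in Theorem 2.3 as a function of $d$. We do not know whether a separation exists for solvers that are continuous in $\lambda$. Finally, it would be interesting to separate a sparse linear system from its transpose in running time.

# Appendix

- Appendix A proves the positive result of Section 2.1.
- Appendix B analyses tables and chains, and proves the results of Section 2.2.
- Appendix C proves the results of Section 2.3.

## A. Proof of Proposition 2.1

Set $A=I-J$ and $k=2T+2$. The first step is the resisting oracle argument of Chou (1987) and Nemirovsky (1991). The second is the symmetry of worst-case GMRES under transposition (Faber et al., 2013).

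*Step 1: for every $\lambda\neq0$ there is a polynomial $\varphi$ of degree at most $k$ with $\varphi(0)=1$ and $\|\varphi(A)\lambda\|\le\delta\|\lambda\|$.*

If the Krylov space of $(A,\lambda)$ has dimension at most $k$, take the minimal polynomial of $\lambda$. It can be normalized at $0$ because $A$ is invertible.

Otherwise, orthonormalize $\lambda,A\lambda,\dots,A^k\lambda$ into $v_1,\dots,v_{k+1}$. We run the solver while choosing orthonormal vectors $z_1=v_1,z_2,\dots$. At the $i$-th query, choose $z_{2i}$ so that the query lies in the span of $z_1,\dots,z_{2i}$, and choose $z_{2i+1}$ arbitrarily. The product of the query by $QAQ^\top$ is then the same for all orthogonal $Q$ with $Qv_l=z_l$ for $l\le2i+1$, and we answer accordingly.

Finally, choose $z_k$ so that the output $\hat w$ lies in the span of $z_1,\dots,z_k$, and fix an orthogonal $Q$ with $Qv_l=z_l$ for $l\le k$. The run is a valid run on $QJQ^\top\in\mathcal J$, and $Q\lambda=\lambda$. Thus $\|\lambda-AQ^\top\hat w\|\le\delta\|\lambda\|$, where $Q^\top\hat w$ lies in the span of $\lambda,\dots,A^{k-1}\lambda$.

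*Step 2.* Let $r$ be the residual after $k$ steps of GMRES on $A^\top v=c$, and assume $r\ne0$. It is orthogonal to $(A^\top)^ic$ for $1\le i\le k$, and $\langle r,c\rangle=\|r\|^2$. Take $\varphi$ from Step 1 with $\lambda=r$. Then

$$
\|r\|^2=\langle r,\varphi(A^\top)c\rangle=\langle\varphi(A)r,c\rangle\le\delta\|r\| .
$$

The claim follows from $\|A^{-1}\|\le1/(1-q)$. ∎

## B. Proofs of the Results in Section 2.2

### B.1. Tables

We use barycentric spanners (Awerbuch & Kleinberg, 2008). A finite family of linear functionals on a space of dimension at most $t$ has a subfamily of at most $t$ members, called a *spanner*, of which every member is a combination with coefficients in $[-1,1]$. To obtain it, choose from the family a basis of its span with the largest absolute determinant, and apply Cramer's rule. Ties are always broken in a fixed order, so all constructions below are measurable.

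Let $\mathcal W=\operatorname{span}\{y\otimes y\otimes y: y\in\{\pm1\}^m\}$. For a tensor $\Gamma$, let $\pi(\Gamma)=\Gamma(e_1,e_1,\cdot)\in\mathbb R^m$. Every $L\in\mathcal W$ is symmetric. Since $y_\alpha^2=1$ for sign vectors, it also satisfies

$$
L(e_\alpha,e_\alpha,\cdot)=\pi(L)\qquad\text{for every }\alpha. \tag{5}
$$

Throughout this subsection, $H=t+1$.

**Lemma B.1.** *Let $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^{m\times m}$ be subspaces of dimension at most $t$, and let $\mathcal C=U\otimes\mathbb R^{m\times m}+\mathbb R^m\otimes V$. There is a subspace $Y\subseteq\mathbb R^m$ of dimension at most $t^2+t^3$ such that*
$$\operatorname{dist}(\pi(\Gamma),Y)\le8\sqrt m\,H^4\operatorname{dist}(\Gamma,\mathcal W)\qquad\text{for all }\Gamma\in\mathcal C .$$

*Proof.* Let $\mathcal I$ index a spanner of the coordinate functionals on $U$. For each $\alpha$ we can then write
$$e_\alpha=u_\alpha+v_\alpha,$$
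where $u_\alpha\perp U$, the vector $v_\alpha$ is supported on $\mathcal I$, and $\|u_\alpha\|_1,\|v_\alpha\|_1\le H$. For every $\Gamma\in\mathcal C$ we have $\Gamma(u_\alpha,\cdot,\cdot)\in V$.

Let the pairs $(\beta_j,\gamma_j)$ index a spanner of the functionals $X\mapsto u_\beta^\top Xe_\gamma$ on $V$. Define $\mathcal C_0\subseteq\mathcal C$ by the conditions

$$
\Gamma(u_{\beta_j},\cdot,\cdot)=0\ \text{ for all } j,\qquad \Gamma(e_\alpha,e_\beta,e_\gamma)=0\ \text{ for all }\alpha,\beta,\gamma\in\mathcal I . \tag{6}
$$

Each condition of the first kind asks an element of $V$ to vanish. Hence $\mathcal C_0$ has codimension at most $t^2+t^3$ in $\mathcal C$.

We first bound $\pi$ on $\mathcal C_0$. Let $\Gamma\in\mathcal C_0$, $L=P_{\mathcal W}\Gamma$ and $\eta=\|\Gamma-L\|_F$. For all $x,y,z$,
$$|\Gamma(x,y,z)-L(x,y,z)|\le\eta\|x\|_1\|y\|_1\|z\|_1 .$$
Fix $\alpha$ and write $u=u_\alpha$, $v=v_\alpha$. By the symmetry of $L$ and the first condition in (6),

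$$
|\Gamma(u,u_{\beta_j},e_{\gamma_j})|\le|\Gamma(u_{\beta_j},u,e_{\gamma_j})|+2H^2\eta=2H^2\eta .
$$

Applying the spanner to $\Gamma(u,\cdot,\cdot)\in V$ gives $|\Gamma(u,u,e_\gamma)|\le2tH^2\eta$ for every $\gamma$. Thus $|L(u,u,e_\gamma)|\le2H^3\eta$, and

$$
|L(u,u,u)|\le2H^4\eta,\qquad|L(u,u,v)|\le2H^4\eta .
$$

By the second condition in (6), the entries of $L$ on $\mathcal I^3$ are at most $\eta$ in absolute value. By (5), these include $\pi(L)_\beta$ for $\beta\in\mathcal I$. Hence

$$
|L(v,v,v)|\le H^3\eta,\qquad|\langle\pi(L),v\rangle|\le H\eta .
$$

The one term that we have not controlled, $L(u,v,v)$, cancels in the following identity, which uses (5) and $e_\alpha=u+v$:

$$
\begin{aligned}
2\pi(L)_\alpha-3\langle\pi(L),v\rangle&=2L(e_\alpha,e_\alpha,e_\alpha)-3L(e_\alpha,e_\alpha,v)\\
&=2L(u,u,u)+3L(u,u,v)-L(v,v,v).
\end{aligned}
$$

It follows that $|\pi(L)_\alpha|\le7H^4\eta$ for every $\alpha$. Therefore $\|\pi(\Gamma)\|\le8\sqrt mH^4\eta$ on $\mathcal C_0$.

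Now $\operatorname{dist}(\cdot,\mathcal W)^2$ is a positive semidefinite quadratic form. Choose a complement $\mathcal C_1$ of $\mathcal C_0$ in $\mathcal C$ that is orthogonal to $\mathcal C_0$ for this form. One is obtained from a basis of any complement by subtracting from each vector a nearest point of $\mathcal C_0$ for the form. Set $Y=\pi(\mathcal C_1)$.

If $\Gamma=\Gamma_0+\Gamma_1$ with $\Gamma_i\in\mathcal C_i$, then $\operatorname{dist}(\pi(\Gamma),Y)\le\|\pi(\Gamma_0)\|$ and $\operatorname{dist}(\Gamma_0,\mathcal W)\le\operatorname{dist}(\Gamma,\mathcal W)$. The statement follows. ∎

For $\Gamma\in\mathbb R^{hm\times m^2}$, let $\Pi(\Gamma)\in\mathbb R^{h\times m}$ have rows $\pi(\Gamma^1),\dots,\pi(\Gamma^h)$. By the definitions of $Z_S$ and $\mathcal N$,

$$
\langle\Gamma,Z_S\rangle=\langle\Pi(\Gamma),S\rangle,\qquad\|P_{\mathcal N}\Gamma\|_F^2=\sum_r\operatorname{dist}(\Gamma^r,\mathcal W)^2 . \tag{7}
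$$

The next lemma gives one subspace $Y$ that serves all $h$ rows.

**Lemma B.2.** *Let $U\subseteq\mathbb R^{hm}$ and $V\subseteq\mathbb R^{m^2}$ have dimension at most $t$, and let $\mathcal C=U\otimes\mathbb R^{m^2}+\mathbb R^{hm}\otimes V$. There is a subspace $Y\subseteq\mathbb R^m$ of dimension at most $3t^4$ such that, with $K=8\sqrt{hm}\,H^5$,*
$$\|\Pi(\Gamma)P_{Y^\perp}\|_F\le K\|P_{\mathcal N}\Gamma\|_F\qquad\text{for all }\Gamma\in\mathcal C .$$

*Proof.* Let $\mathcal R\subseteq\{1,\dots,h\}$ index a spanner of the functionals $u\mapsto u_{(r,1)}$ on $U$. For each $r$ there are coefficients $\theta_{rr'}\in[-1,1]$ such that $e_{(r,1)}-\sum_{r'\in\mathcal R}\theta_{rr'}e_{(r',1)}$ is orthogonal to $U$. The corresponding combination of the rows of any $\Gamma\in\mathcal C$ lies in $V$. View $V$ as a space of $m\times m$ matrices, and let $Y_0$ be the space of their first rows. Then

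$$
\pi(\Gamma^r)-\sum_{r'\in\mathcal R}\theta_{rr'}\,\pi(\Gamma^{r'})\in Y_0 .
$$

For $r'\in\mathcal R$, let $Y_{r'}$ be given by Lemma B.1 for $V$ and the projection of $U$ onto block $r'$. Set $Y=Y_0+\sum_{r'\in\mathcal R}Y_{r'}$, of dimension at most $t+t(t^2+t^3)\le3t^4$. By Lemma B.1 and (7), every row of $\Pi(\Gamma)$ is within $8t\sqrt mH^4\|P_{\mathcal N}\Gamma\|_F$ of $Y$. Summing squares over the $h$ rows concludes the proof. ∎

**Proof of Proposition 2.2.** Fix $S$ and the random choices of the querying algorithm. Among the first $i$ queries, let $V_i$ be the span of the vectors multiplied by $Z$, and $U_i$ the span of those multiplied by $Z^\top$. Let $\mathcal C_i$ and $Y_i$ be as in Lemma B.2. The first $i$ answers are equivalent to the values $\langle\Gamma,Z\rangle$ for $\Gamma\in\mathcal C_i$.

At query $i$, the simulator computes $S_i=SP_{Y_i}$ with at most $3t^4$ products by $S$. It draws its answer from the conditional law of the $i$-th answer for the matrix $Z_{S_i}+\tau G$, given the earlier answers and treating the queries as fixed. There are at most $2t$ queries, so it uses at most $6t^5$ products.

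By (7) and Lemma B.2, for $\Gamma\in\mathcal C_i$,

$$
|\langle\Gamma,Z_{S_i}-Z_S\rangle|=|\langle\Pi(\Gamma)P_{Y_i^\perp},S\rangle|\le K\|S\|_F\|P_{\mathcal N}\Gamma\|_F .
$$

This linear functional of $\Gamma$ therefore depends only on $P_{\mathcal N}\Gamma$, and is represented by some $\Delta_i\in\mathcal N$ with $\|\Delta_i\|_F\le K\|S\|_F$. In other words, $Z_{S_i}$ and $Z_S+\Delta_i$ give the same answers to the first $i$ queries.

The true $i$-th answer is thus generated from $Z_S$ with noise $\tau G$, and the simulated one from $Z_S$ with noise $\Delta_i+\tau G$, both conditioned on the earlier answers. By induction, the simulated answers remain consistent with some matrix in $Z_S+\mathcal N$, so the conditioning is well defined.

Let $\mathcal N'=\mathcal N\cap\mathcal C_{i-1}^\perp$. In both cases, the earlier answers fix the component of the noise orthogonal to $\mathcal N'$, and they fix it to the same value. The component in $\mathcal N'$ is Gaussian with covariance $\tau^2I$. Its mean is $0$ in the first case and $P_{\mathcal N'}\Delta_i$ in the second. Adaptivity does not affect this, since each query is a function of the earlier answers.

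The Kullback–Leibler divergence between the two conditional laws is hence at most $K^2\|S\|_F^2/(2\tau^2)$. By the chain rule and Pinsker's inequality, the total variation distance between the transcripts is at most $\sqrt{t/2}\,K\|S\|_F/\tau$, which gives the stated bound. ∎

### B.2. Chains

Split $\mathbb R^h$, with $h=(t+1)k$, into layers $x^{(0)},\dots,x^{(t)}\in\mathbb R^k$. Given orthogonal $k\times k$ matrices $O_1,\dots,O_t$, define

$$
(J_0x)^{(0)}=0,\qquad(J_0x)^{(j)}=qO_jx^{(j-1)},\qquad M=(I-J_0)^{-1}=\sum_{i=0}^tJ_0^i .
$$

Then $\|J_0\|=q$ and $\|M\|\le t+1$. Set $a_t=e_1$ and $a_{j-1}=O_j^\top a_j$. Let $c_0\in\mathbb R^h$ equal $a_t$ in layer $t$ and zero elsewhere. Layer $0$ of $M^\top c_0$ is $q^ta_0$.

**Lemma B.3.** *Let $O_1,\dots,O_t$ be independent and Haar distributed, with $k\ge41tN$. Suppose that an algorithm makes fewer than $N$ products by $J_0$, $J_0^\top$ or $M$, of which fewer than $t$ are by $J_0^\top$. Then its output $\hat a$ satisfies $\|\hat a-a_0\|<1/2$ with probability at most $1/15$.*

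*Proof.* Fix the random choices of the algorithm. Let it end with one more product by $J_0$, on a vector whose layer $0$ is $\hat a$.

Each product can be carried out by one query to each of $O_1,\dots,O_t$, in this order. Products by $J_0$ and $M$ use *forward* queries $O_jx$, and products by $J_0^\top$ use *backward* queries $O_j^\top z$. At any moment, let $X_j$ be the subspace on which $O_j$ has been revealed. We may assume that forward queries are unit vectors orthogonal to $X_j$, and that backward queries are unit vectors orthogonal to $O_jX_j$.

By invariance of the Haar measure and induction on the queries, the $O_j$ are independent given the history, and each is a uniformly random isometry from $X_j^\perp$ onto $(O_jX_j)^\perp$. Moreover, $\langle\nu,a_j\rangle=\langle O_{j+1}\nu,a_{j+1}\rangle$, and $a_{j+1}$ depends only on $O_{j+2},\dots,O_t$. With $\epsilon=1/(k-N)$, this yields the following fact.

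> $(*)$ Let $\nu\perp X_{j+1}$ be determined by the history, with $\|\nu\|\le1$. Given the history and $a_{j+1}$, the variable $\langle\nu,a_j\rangle$ has mean zero and second moment at most $\epsilon$.

For $0\le j<t$ let $F_j=O_jX_j+X_{j+1}$, where the first term is absent for $j=0$. Only queries to $O_j$ and $O_{j+1}$ change $F_j$. There are at most $2N$ of them, and each adds at most one dimension. If $\nu$ is the added unit vector, orthogonal to the previous $F_j$, then $\|P_{F_j}a_j\|^2$ increases by $\langle\nu,a_j\rangle^2$. There are three cases.

- For a query to $O_j$, apply $(*)$ after the answer. The expected increase is at most $\epsilon$.
- For a forward query to $O_{j+1}$, apply $(*)$ before the answer. The same bound holds.
- For a backward query $z$ to $O_{j+1}$ with answer $\omega$, write $\nu=\langle\nu,\omega\rangle\omega+\nu'$. Then $\nu'$ is orthogonal to the updated $X_{j+1}$, and $\langle\omega,a_j\rangle=\langle z,a_{j+1}\rangle$. By $(*)$ for $\nu'$, the expected increase is at most $\mathbb E\langle z,a_{j+1}\rangle^2+\epsilon$.

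Let $\mu_j(r)$ be the expectation of $\|P_{F_j}a_j\|^2$ just before the $(r+1)$-th backward query to $O_{j+1}$, or at the end if there is none. The first $r$ backward queries to $O_{j+1}$ are orthonormal. By the order of the queries, they lie in $F_{j+1}$ before the $r$-th backward query to $O_{j+2}$ is made. Therefore

$$
\mu_j(0)\le2N\epsilon,\qquad\mu_j(r)\le2N\epsilon+\mu_{j+1}(r-1)\quad(r\ge1,\ j\le t-2).
$$

Hence $\mu_0(t-1)\le2tN\epsilon\le1/20$, and this quantity refers to the end of the run. At that point $\hat a\in F_0$, so $\|\hat a-a_0\|<1/2$ forces $\|P_{F_0}a_0\|^2>3/4$. Markov's inequality concludes the proof. ∎

### B.3. Proof of Theorem 2.3

**The class.** Set

$$
N=8t^5,\quad k=41tN,\quad h=(t+1)k,\quad p=\Big\lceil\log_2\frac{(t+1)\sqrt h}{\delta}\Big\rceil,\quad m=hp,
$$

$$
\tau=120\,h\sqrt m\,(t+1)^7,\qquad B=(t+1)\sqrt h+10\tau\sqrt{hm^3},\qquad\rho=q/B .
$$

Let $D=[\,2^{-1}I\ \cdots\ 2^{-p}I\,]\in\mathbb R^{h\times m}$ and $S=MD$. Since $\|D\|\le1$, we have $\|S\|_F\le(t+1)\sqrt h$.

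Write $w=(x,u,z)\in\mathbb R^h\times\mathbb R^{m^2}\times\mathbb R^{hm}$, so that $d\le3m^2=O(t^{14}\log^2(2t/\delta))$. The class $\mathcal J$ consists of the maps

$$
J(x,u,z)=(J_0x,\ 0,\ \rho Zu), \tag{8}
$$

where $J_0$ is any chain and $Z$ is any table for the corresponding $S$ with $\|Z\|\le B$. These maps have norm at most $q$. Take $c=(c_0,0,0)$. For $\lambda=(\lambda_x,\lambda_u,\lambda_z)$,

$$
w(\lambda)=(M\lambda_x,\ \lambda_u,\ \rho Z\lambda_u+\lambda_z),\qquad\nabla f(\lambda)=(M^\top c_0,0,0).
$$

**Proof of (i).** The second block of $w(\lambda)$ is known. The third is the last block of $\Phi((0,\lambda_u,0),\lambda)$, which costs one evaluation. It remains to approximate $M\lambda_x$, and we may assume $\sigma=\|\lambda_x\|_\infty>0$.

The map $\xi\mapsto2\xi-\operatorname{sign}\xi$, with $\operatorname{sign}0=1$, preserves $[-1,1]$. Iterating it $jp$ times on each coordinate of $\lambda_x/\sigma$ gives $y_0,\dots,y_{j-1}\in\{\pm1\}^m$ with

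$$
\Big\|\lambda_x-\sigma\sum_{i<j}2^{-ip}Dy_i\Big\|_\infty\le\sigma2^{-jp}.
$$

The last block of $\Phi((0,y_i\otimes y_i,0),\lambda)$ reveals $Z(y_i\otimes y_i)$, and hence $MDy_i$ by (3). With these $j$ evaluations we form $\sigma\sum_{i<j}2^{-ip}MDy_i$. Its distance from $M\lambda_x$ is at most $(t+1)\sqrt h\,2^{-jp}\|\lambda\|\le\delta^j\|\lambda\|$.

**Proof of (ii).** Draw the chain from the Haar measure, let $Z=Z_S+\tau G$ with $G$ independent of the chain, and define $J$ by (8). Since $\mathbb E\|G\|_F^2\le hm^3$, we have $J\in\mathcal J$ with probability at least $0.99$. Outside this event, extend the algorithm arbitrarily within its budget.

A product by $J$ is one product by $J_0$ and one by $Z$. A product by $J^\top$ is one product by $J_0^\top$ and one by $Z^\top$. For each fixed chain, replace $Z$ by the simulator of Proposition 2.2. By the choice of $\tau$, the law of the output changes by at most $1/20$ in total variation.

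Each product by $S$ is one product by $M$. The simulated algorithm therefore makes at most $2(t-1)+6t^5<N$ products by $J_0$, $J_0^\top$ or $M$, and fewer than $t$ of them are by $J_0^\top$.

If $\|\hat g-\nabla f(\lambda)\|<q^t/2$, then layer $0$ of the first block of $q^{-t}\hat g$ is at distance less than $1/2$ from $a_0$. By Lemma B.3, the original algorithm achieves this with probability at most $1/15+1/20=7/60$. Conditionally on $J\in\mathcal J$, the probability is at most $7/(60\cdot0.99)<1/8$. Hence it is below $1/8$ for some $J\in\mathcal J$. ∎

### B.4. Proof of Corollary 2.4

The minimizer of $\ell(\cdot,\lambda)$ is $w(\lambda)$. The eigenvalues of $(I-J)^\top(I-J)$ lie in $[(1-q)^2,(1+q)^2]$, and $(1+q)^2/(1-q)^2=\kappa$.

By (8), the last block of every product by $J^\top$ is zero. The last block of $\nabla_1\ell((0,u,0),\lambda)$ is therefore $-(\rho Zu+\lambda_z)$, which is all that the solver in (i) uses.

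Each value, gradient or product by a second derivative of $\ell$ can be computed with at most one product by $J$ and one by $J^\top$. Hence (ii) applies. ∎

## C. Proofs of the Results in Section 2.3

### C.1. Proof of Theorem 2.5

Rounding the approximate gradient gives $s$, so the lower bounds follow from the assumptions.

For the upper bound, expand $\lambda$ in signed binary digits as in Appendix B.3. Since $\|s\|_1\le n^{5/2}$, it suffices to keep $b+O(\log n)$ digits. We thus only need to compute the integer $\langle s,y\rangle$, for $y\in\{\pm1\}^n$, in expected time $n^{1+o(1)}$.

*Time-lock puzzles.* We have

$$
\prod_iv_i^{y_i}\cdot\Big(\prod_iu_i^{y_i}\Big)^{-2^nR}\equiv(1+R)^{\langle s,y\rangle}\equiv1+R\langle s,y\rangle\pmod{R^2}.
$$

The left side takes $O(n+\log R)$ modular operations. It determines $\langle s,y\rangle$, because $|\langle s,y\rangle|\le n<R/2$.

*Discrete logarithms.* An integer $\xi$ with $|\xi|<P/2$ can be recovered from $g^\xi$ in time $n^{o(1)}(1+\sqrt{|\xi|})$, by the baby-step giant-step method with a doubling search radius. Applied directly to $\xi=\langle s,y\rangle$, this could cost $n^{5/4}$. We reduce the radius by sampling.

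Permute the coordinates uniformly at random. For $0\le j\le\log_2n$, let $\Sigma_j$ be the sum of the first $2^j$ terms $s_iy_i$. Set $\xi_0=\Sigma_0$ and $\xi_j=\Sigma_j-2\Sigma_{j-1}$. The $\xi_j$ determine $\langle s,y\rangle$ and satisfy $|\xi_j|\le n^{5/2}<P/2$. All the elements $g^{\xi_j}$ can be formed with $O(n)$ group operations.

For $j\ge1$, pair position $i$ with position $i+2^{j-1}$, for $i\le2^{j-1}$. Given the unordered pairs, $\xi_j$ is a sum of $2^{j-1}$ independent symmetric variables, each bounded by $2n^{3/2}$. Thus $\mathbb E\xi_j^2\le2n^4$, which also holds for $j=0$. By Jensen's inequality, $\mathbb E\sqrt{|\xi_j|}\le2^{1/4}n$. The $1+\log_2n$ logarithms therefore take expected time $n^{1+o(1)}$. ∎

### C.2. Proof of Proposition 2.6

A generic algorithm starts from the given group elements. Each operation forms the product or quotient of two earlier elements, and the algorithm is told which elements are equal. In both parts we draw $s$ uniformly, fix the random choices of the algorithm, and count its possible runs.

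*Discrete logarithms.* Yun (2015) proved a bound of this type for uniform exponents. We use a counting argument in the style of Hhan (2025).

Suppose that there are at most $T\ge n$ elements, inputs included. Each is $g$ raised to a known affine function of $s$ modulo $P$. Examine the pairs of elements in order of creation, and call an equality *new* if it does not follow from earlier equalities by linear algebra modulo $P$. At most $n$ equalities are new, and their positions determine the whole run.

The number of outputs is thus at most $\sum_{j\le n}\binom{T^2}{j}\le(\mathrm eT^2/n)^n$. It must be at least $\tfrac23(n^{3/2})^n$, which gives $T=\Omega(n^{5/4})$.

*Time-lock puzzles.* We model the unknown group order by treating the $u_i$ as free generators. The group is $\mathbb Z^n\times\mathbb Z_R$, with $u_i=(e_i,0)$, $v_i=(2^nRe_i,s_i)$ and $1+R=(0,1)$. Whenever the quotient of two elements lies in $\{0\}\times\mathbb Z_R$, we also reveal its value.

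Consider a run of at most $T$ operations. Record for each element its exponent vectors $\mathbf a,\mathbf b\in\mathbb Z^n$ with respect to the $u_i$ and the $v_i$. A pair of elements reveals something only if the differences of their exponent vectors satisfy $\Delta\mathbf a=-2^nR\,\Delta\mathbf b$. It then reveals $\langle\Delta\mathbf b,s\rangle\bmod R$. Let $r$ be the rank of the lattice generated by these vectors $\Delta\mathbf b$.

We bound $r$ by the determinant argument of Morgenstern (1973). The largest absolute value of a minor of the matrix of all vectors $\mathbf a$ is initially $1$, and each operation at most doubles it. By multilinearity, every $r\times r$ minor formed from differences $\Delta\mathbf a$ is at most $2^{r+T}$ in absolute value. One such minor is a nonzero multiple of $(2^nR)^r\ge2^{(n+1)r}$. Hence $r\le T/n$.

Now let $s$ range over all of $\mathbb Z_R^n$, stopping the algorithm after $T$ operations. The vectors that produce a given run form a coset of a subgroup of index at most $R^{T/n}$. There are therefore at most $R^{T/n}$ runs. This number must be at least $\tfrac23\,2^n$, which gives $T\ge n(n-1)/\log_2R$. ∎
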